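# When Bubbles Beat Staleness: The Optimal Time Complexity of Pipeline Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

A training pipeline can stay full and use stale gradients, as PipeDream (PD) does, or wait for fresh ones, as GPipe and LocalSGD do. Ilin and Richtárik (2026) compared upper bounds for these policies and left their ranking open. We determine the worst-case ranking for nonconvex stochastic problems in which stage $s$ has smoothness $L_s$ and receives its gradient with latency $\tau_s$. Neither policy is optimal. Every complexity we obtain has the form $\Theta(\Lambda\Delta/\varepsilon+L\Delta\sigma^2/\varepsilon^2)$, where $L=\max_sL_s$, and only $\Lambda$ depends on the policy.

First, the optimum over all randomized algorithms is $\Lambda=\sum_{t\ge1}\max\{L_s:\tau_s\ge t\}$. It is attained by flushing a random suffix of the pipeline. Second, deterministic PD has $\Lambda=\max_s\tau_s\sqrt{LL_s}$. Fixed stage-wise stepsizes, momentum, Adam, weight prediction and gradient accumulation cannot improve this value. Third, LocalSGD has $\Lambda=L\max_s\tau_s$. With $S$ stages and one sharp output stage, the three values are of order $S$, $S^{3/2}$ and $S^2$.

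## 1 Introduction

Pipeline parallelism places consecutive parts of a model on $S$ devices and passes microbatches through them. A gradient reaches its stage only after a round trip to the output, and the scheduler must decide what to do in the meantime. PD keeps computing and accepts stale weights (Narayanan et al., 2019). GPipe waits and accepts idle slots, called bubbles (Huang et al., 2019).

Ilin and Richtárik (2026) asked what this decision costs in optimization. They analyzed a randomized proxy for PD and compared it with a stage-distributed LocalSGD. Both guarantees are upper bounds, so they cannot rank the schedules or rule out a better one. The authors also proposed analyzing deterministic PD and searching for other scheduling policies.

Their analysis uses one delay bound and one smoothness constant for the whole model. A pipeline, however, has many time scales. The last stage receives its gradient almost immediately, while the first waits for about $S$ steps. Curvature also differs between layers. Once both effects are retained, the best schedule can be polynomially faster than either policy.

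We prove three results.

1. **The optimal time complexity.** We give a lower bound for all randomized algorithms and a schedule that matches it up to an absolute constant, for every profile of smoothness constants and latencies. The lower bound uses a new hard function that is difficult at all time scales at once.
2. **A barrier for bubble-free training.** We determine the time complexity of deterministic PD, which can exceed the optimum by a factor of order $\sqrt S$. The lower bound covers a broad class of stage-local optimizers with arbitrary accumulation windows.
3. **The cost of full synchronization.** We determine the time complexity of tuned LocalSGD and GPipe, which can exceed the optimum by a factor of order $S$.

### 1.1 Notation

Appendix A lists the recurring symbols. The letter $c$ denotes a positive absolute constant that may change between statements.

## 2 Related Work

**Pipeline schedules.** Proposed remedies for staleness include stage-dependent stepsizes (Yang et al., 2021), Nesterov-type extrapolation (Ajanthan et al., 2025), and gradient accumulation (Narayanan et al., 2021). PipeTempo (Maranjyan et al., 2026) gives each stage its own accumulation window. Its authors prove convergence for PipeTempo and deterministic PD under a Kurdyka–Łojasiewicz condition, in terms of the largest delay and window. Our lower bound for bubble-free methods limits what these remedies can achieve when combined with weight stashing.

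**Lower bounds.** Colin et al. (2019) proved the depth dependence $\Theta(SL\Delta/\varepsilon)$ for noiseless pipelines, with one smoothness constant and a span restriction on layer-wise algorithms. Woodworth et al. (2018) and Tyurin and Richtárik (2023) study delayed oracles that return whole gradients. In our model, the blocks of a single gradient arrive at different times.

We borrow the zero-chain principle and the use of random rotations from Woodworth and Srebro (2016) and Carmon et al. (2020). The lower bound for the noise term is due to Arjevani et al. (2023). Our hard function uses the translation-invariant Haar system (Coifman and Donoho, 1995).

**Partial updates and delayed SGD.** Updating a random nested set of layers is Randomized Progressive Training (Szlendak et al., 2023). Drop-Muon (Gruntkowska et al., 2025) applies it to truncated backpropagation and optimizes the sampling probabilities under layer-wise smoothness. Our schedule uses the Euclidean version of this update, and its noiseless cost has the form found there. We add its execution in a pipeline and the proof that no algorithm is faster, even one that exploits concurrency. Our upper bound for PD is a stage-wise version of the perturbed-iterate argument (Mania et al., 2017; Stich and Karimireddy, 2020). The main new results are the lower bounds in Theorems 4.2 and 5.3.

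## 3 Background: What Can a Pipeline Do in a Given Time?

We minimize a differentiable function $f$ of $w=(w^{(1)},\dots,w^{(S)})$, starting from $w_0=0$. Block $w^{(s)}$ belongs to stage $s$. Given $L_1,\dots,L_S>0$, write
$$
\|w\|_{\mathbf L}^2=\sum_sL_s\|w^{(s)}\|^2,\qquad L=\max_sL_s,\qquad L_{\min}=\min_sL_s .
$$

**Assumption 3.1.**

- (i) $f(0)-\inf f\le\Delta$.
- (ii) $\sum_sL_s^{-1}\|\nabla_sf(w)-\nabla_sf(w')\|^2\le\|w-w'\|_{\mathbf L}^2$ for all $w,w'$.
- (iii) Each microbatch carries an independent sample $\xi$. The stochastic gradient $G(w;\xi)$ is unbiased and has variance at most $\sigma^2$.

When all $L_s$ are equal, (ii) is ordinary $L$-smoothness. In general it implies
$$
f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac12\|v\|_{\mathbf L}^2,
\qquad
\|\nabla f(w+v)-\nabla f(w)\|^2\le L\|v\|_{\mathbf L}^2. \tag{1}
$$

**Timelines.** A stage performs at most one forward or backward operation per tick. Consecutive operations of a microbatch on stages $s$ and $s+1$ are at least $h_s$ ticks apart, where the integer $h_s\ge1$ includes any link latency. Set $h_S=1$ and $\tau_s=h_s+\dots+h_S$. The simulator of Ilin and Richtárik has $h_s=1$, so $\tau_s=S-s+1$.

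The steady-state one-forward-one-backward timeline consists of *slots* $m=0,1,\dots$. On stage $s$, slot $m$ runs
$$
\text{forward at tick }2m+\tau_1-\tau_s,\qquad\text{backward at tick }2m+\tau_1+\tau_s-1. \tag{2}
$$
These ticks have different parities, so operations never collide. On stage $s$, the backward pass of slot $k$ precedes the forward pass of slot $m$ exactly when $k\le m-\tau_s$.

**Algorithms.** For lower bounds we allow more than a physical pipeline can do. At every tick $t$, an *algorithm* chooses a model $z_t$. It learns $f(z_t)$ immediately and the block $G^{(s)}(z_t;\xi_t)$ at tick $t+\tau_s$. Its choices are arbitrary measurable functions of its private randomness and of everything it has learned. Memory and all other communication are free.

This covers every schedule that obtains gradients by backpropagation with matching forward and backward weights. Indeed, take $z_t$ to be the model used by the microbatch whose forward pass ends at tick $t$.

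**Time complexity.** The output at a deadline $T$ counts as $z_T$. The time complexity of a family of methods is the least $T$ for which some member guarantees $\mathbb E\|\nabla f(z_T)\|^2\le\varepsilon$ under Assumption 3.1, in every dimension. With $\bar L_s=\max_{r\le s}L_r$, define
$$
\Lambda_\star=\sum_{t\ge1}\max\{L_s:\tau_s\ge t\}=\sum_{s=1}^Sh_s\bar L_s,
\qquad
\Lambda_{\rm PD}=\max_s\tau_s\sqrt{LL_s},
\qquad
\Lambda_{\rm sync}=\tau_1L, \tag{3}
$$
where the maximum of the empty set is zero.

## 4 Randomized Partial Flush: An Optimal Schedule

If only stages $s,\dots,S$ are updated, fresh weights are available after $\tau_s-1$ empty slots. Updating a short suffix is therefore cheap. Randomized Partial Flush (RPF) chooses the suffix at random.

> **Algorithm 1: Randomized Partial Flush (RPF)**
>
> Input: batch size $b$ and slot budget $M$. Set $n_0=0$. For $k=0,1,\dots$, while $n_k<M$:
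>
> 1. Draw a cut $s_k$ independently, with $\Pr(s_k\le s)=\bar L_s/L$.
> 2. Run microbatches in slots $n_k,\dots,n_k+b-1$. Stop each backward pass at stage $s_k$.
> 3. After its last backward pass, each stage $s\ge s_k$ averages its gradients into $\bar G_k^{(s)}$ and sets $w_{k+1}^{(s)}=w_k^{(s)}-\bar G_k^{(s)}/\bar L_s$. The other stages keep their weights.
> 4. Leave $\tau_{s_k}-1$ slots empty, so that $n_{k+1}=n_k+b-1+\tau_{s_k}$.
>
> Output: draw $m$ uniformly from $\{0,\dots,M-1\}$ and return $\hat w=w_k$, where $n_k\le m<n_{k+1}$.

By (2), every microbatch of round $k$ sees exactly $w_k$. Thus RPF has no staleness and needs no weight stashing.

**Theorem 4.1 (Convergence of RPF).** *Let Assumption 3.1 hold and $M\ge b+\tau_1$. Then RPF finishes within $4M$ ticks, and*
$$
\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2\Delta\bigl(\Lambda_\star+(b-1)L\bigr)}{M}+\frac{2\sigma^2}{b}.
$$

The proof is in Appendix B. RPF keeps the late stages frozen whenever an early stage is waiting for a gradient. One might expect to gain by letting all stages progress concurrently, each at its own speed. The next theorem shows that this gains at most a constant factor.

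**Theorem 4.2 (Lower bound for all algorithms).** *Let $\tau_1,\dots,\tau_S$ be any positive integers, define $\Lambda_\star$ by the first sum in (3), and let $T\ge\max_s\tau_s$ be an integer. There is a distribution over functions satisfying Assumption 3.1(i)–(ii) such that every algorithm, even with exact gradients, satisfies*
$$
\min_{0\le t\le T}\|\nabla f(z_t)\|^2\ge\frac{c\,\Delta\Lambda_\star}{T}
$$
*with probability at least $1/2$.*

The proof is in Appendix C. Placing a classical hard function on one stage gives only $\max_sL_s\tau_s$ in place of $\Lambda_\star$. A sum of independent hard functions does no better, because they must divide the gap $\Delta$ among themselves.

Our construction makes the stages share one front, which separates solved sites on a line from unsolved ones. A stage with latency $\tau$ controls Haar atoms of width at most $2\tau$. The front therefore moves at bounded speed, whichever stages push it. At the same time, the front creates gradient energy at every scale, and the contributions of the scales add up to $\Lambda_\star$.

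**Corollary 4.3 (Optimal time complexity).** *If $\varepsilon\le c\,\Delta\Lambda_\star/\tau_1$, the time complexity of the family of all algorithms is*
$$
\Theta\!\left(\frac{\Delta}{\varepsilon}\sum_{s=1}^Sh_s\max_{r\le s}L_r+\frac{L\Delta\sigma^2}{\varepsilon^2}\right),
$$
*and RPF attains it.*

*Proof.* For the upper bound, take $b=\max\{1,\lceil4\sigma^2/\varepsilon\rceil\}$ and $M=\lceil4\Delta(\Lambda_\star+(b-1)L)/\varepsilon\rceil$. Since $\Lambda_\star\le\tau_1L$, the condition on $\varepsilon$ gives $M\ge b+\tau_1$.

Theorem 4.2 gives the first term of the lower bound. For the second, we use Arjevani et al. (2023, Theorem 3). For $\varepsilon\le cL\Delta$, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\varepsilon^2)$ queries to guarantee $\mathbb E\|\nabla f\|\le\sqrt\varepsilon$ on $L$-smooth functions with gap $\Delta$ and unbiased gradients of variance at most $\sigma^2$. Place their instance on a stage with $L_s=L$, and recall that at most one query is made per tick. ∎

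The formula charges each hop of the pipeline the largest smoothness constant upstream of it.

## 5 Scaling Limits of Bubble-Free Pipelines

PD fills every slot and updates after every backward pass. By (2), the forward weights that it stashes for slot $m$ are
$$
z_m^{(s)}=-\gamma\sum_{0\le k\le m-\tau_s}G^{(s)}(z_k;\xi_k). \tag{4}
$$
In this section and Appendix D, models are indexed by slots, and a method outputs one of its forward models $z_m$.

**Theorem 5.1 (Convergence of deterministic PD).** *Under Assumption 3.1, if $0<\gamma\le1/(4\Lambda_{\rm PD})$, then*
$$
\frac1M\sum_{m=0}^{M-1}\mathbb E\|\nabla f(z_m)\|^2\le\frac{4\Delta}{\gamma M}+3\gamma L\sigma^2 .
$$

Tuning $\gamma$ gives time $O(\Lambda_{\rm PD}\Delta/\varepsilon+L\Delta\sigma^2/\varepsilon^2)$. The constant $\Lambda_{\rm PD}$ couples the latency of one stage to the curvature of another. We now show that a large class of methods cannot avoid this coupling.

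**Definition 5.2 (Steady methods).** Consider a method that fills every slot, in which stage $s$ computes $z_m^{(s)}$ deterministically from its own gradients of slots $k\le m-\tau_s$. It is *steady with warm-up $m_0$* if every stage has an integer window $a\ge1$ with the following properties.

- (i) A coordinate stays zero until the stage receives a gradient that is nonzero in that coordinate.
- (ii) Successive changes of the forward weights are at least $a$ slots apart.
- (iii) Suppose the stage has one coordinate and always receives the gradient $-\beta<0$. Then its forward weights $p_0,p_1,\dots$ are nondecreasing and satisfy
$$
p_m\le2v(\beta)(m+m_0)\quad(m\ge0),\qquad p_{m+a}-p_m\ge a\,v(\beta)\quad(m\ge m_0).
$$
Here the speed $v\ge0$ is continuous on $(0,\infty)$ and bounded near zero.

Condition (iii) says that a constant gradient eventually produces roughly constant speed. SGD, clipped or normalized SGD, and bias-corrected Adam take equal steps under a constant gradient. The steps of heavy-ball and Nesterov momentum increase to a limit. Extrapolating along the last step adds a bounded nondecreasing offset.

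All these rules are therefore steady, with arbitrary fixed stage-wise hyperparameters and no weight decay. They remain steady with the accumulation windows of PipeDream-2BW or PipeTempo. Plain PD has $a=1$ and $m_0=\tau_1$.

**Theorem 5.3 (Barrier for steady methods).** *Let $\varepsilon\le cL_{\min}\Delta/(m_0+\tau_1)$. For every steady method with warm-up $m_0$, there is a function satisfying Assumption 3.1 with $\sigma=0$ such that*
$$
\|\nabla f(z_m)\|^2\ge\varepsilon\qquad\text{for all }m\le c\,\Lambda_{\rm PD}\Delta/\varepsilon .
$$

Both proofs are in Appendix D. The barrier comes from a dilemma for the sharpest stage. If it moves slowly, it cannot finish its own descent. If it moves quickly, it changes the useful direction for an earlier stage before that stage's gradient arrives, and no stepsize at the earlier stage can repair this. RPF avoids the dilemma by alternating fast motion with complete pauses.

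## 6 LocalSGD and Full Synchronization

In the stage-distributed LocalSGD of Ilin and Richtárik, $R$ replicas share the pipeline and are averaged every $H$ local steps. A replica starts a step only after its previous backward pass has reached stage 1.

**Corollary 6.1 (Time complexity of LocalSGD).** *For $\varepsilon\le cL\Delta$, LocalSGD with optimally chosen $R$, $H$ and stepsizes has time complexity $\Theta(\Lambda_{\rm sync}\Delta/\varepsilon+L\Delta\sigma^2/\varepsilon^2)$. The same holds for GPipe.*

*Proof.* In both methods, each model depends only on microbatches whose backward passes have ended at stage 1. They are therefore algorithms for the latencies $(\tau_1,\dots,\tau_1)$, for which the first sum in (3) equals $\tau_1L$. Theorem 4.2 and the cited noise bound give the lower bound.

For the upper bound, take $H=1$ and $R=b$. This is GPipe with batch size $b$, and it is also RPF with every $L_s$ replaced by $L$. ∎

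| Method | Tight value of $\Lambda$ | All $L_s=1$ | $L_S=S$, other $L_s=1$ | $L_s=1/\tau_s$ |
|---|---|---|---|---|
| Optimum, attained by RPF | $\sum_sh_s\max_{r\le s}L_r$ | $S$ | $2S-1$ | $\Theta(\log S)$ |
| PD and the best steady method | $\max_s\tau_s\sqrt{LL_s}$ | $S$ | $S^{3/2}$ | $\sqrt S$ |
| LocalSGD and GPipe | $\tau_1L$ | $S$ | $S^2$ | $S$ |

*Table 1. In the stated ranges of $\varepsilon$ and $m_0$, each row has time complexity $\Theta(\Lambda\Delta/\varepsilon+L\Delta\sigma^2/\varepsilon^2)$. The examples use $h_s=1$.*

**Ranking the three policies.** For every profile,
$$
\tfrac12\Lambda_\star\le\Lambda_{\rm PD}\le\sqrt{\Lambda_\star\Lambda_{\rm sync}}\le\Lambda_{\rm sync}\le\tau_1\Lambda_\star .
$$
For the first inequality, bound the $t$-th term of $\Lambda_\star$ by $\min\{L,\Lambda_{\rm PD}^2/(Lt^2)\}$ and integrate over $t>0$. The others follow from $\max_sL_s\tau_s\le\Lambda_\star\le\tau_1L$.

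The gaps $\sqrt S$ and $S$ in the second example are thus the largest possible, up to constants. All three policies have the same order of complexity when the first stage is the sharpest, or when $\sigma^2/\varepsilon\ge\tau_1$. In particular, a model with one smoothness constant cannot distinguish them.

## 7 Conclusion

We determined the optimal time complexity of nonconvex pipeline training under stage-wise smoothness, together with the complexities of PD and LocalSGD. In the worst case, staleness is never more costly than full synchronization, up to constants. Partial flushes are optimal and can be polynomially faster than both.

These statements concern worst-case instances in unrestricted dimension. They do not predict the winner on a particular objective, and we report no experiments. RPF requires the constants $L_s$. Theorem 5.3 does not cover general time-varying hyperparameters, and our model excludes methods that replace backpropagation by other layer-wise queries. Adapting the cuts to unknown curvature, and finding the optimum when each stage has its own noise bound, remain open.

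## Appendix A. Table of Notation

| Symbol | Meaning |
|---|---|
| $S,\ h_s,\ \tau_s$ | Number of stages, hop time, gradient latency |
| $L_s,\ \bar L_s,\ L$ | Stage smoothness, its running maximum, its overall maximum |
| $\Delta,\ \sigma^2,\ \varepsilon$ | Initial gap, variance bound, target squared gradient norm |
| $T,\ M,\ b$ | Number of ticks, number of slots, batch size |
| $\Lambda_\star,\ \Lambda_{\rm PD},\ \Lambda_{\rm sync}$ | The constants in (3) |
| $a,\ m_0,\ v$ | Window, warm-up and speed of a steady method |

## Appendix B. Convergence of RPF

*Proof of Theorem 4.1.* Let $\mathcal F_k$ be the history before round $k$. Use (1), the inequality $L_s\le\bar L_s$, and the fact that stage $s$ is updated with probability $\bar L_s/L$. This gives
$$
\begin{aligned}
\mathbb E[f(w_{k+1})\mid\mathcal F_k]-f(w_k)
&\le\frac1L\sum_s\Bigl(-\|\nabla_sf(w_k)\|^2+\tfrac12\mathbb E\bigl[\|\bar G_k^{(s)}\|^2\mid\mathcal F_k\bigr]\Bigr)\\
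&\le-\frac1{2L}\Bigl(\|\nabla f(w_k)\|^2-\frac{\sigma^2}{b}\Bigr).
\end{aligned}
$$
Let $K\le M$ be the number of rounds. The event $\{k<K\}=\{n_k<M\}$ belongs to $\mathcal F_k$, so summation yields
$$
\mathbb E\sum_{k<K}\|\nabla f(w_k)\|^2\le2L\Delta+\frac{\sigma^2}{b}\,\mathbb EK .
$$
The round length $\nu_k=b-1+\tau_{s_k}$ is independent of $\mathcal F_k$, with mean
$$
\nu=b-1+\sum_sh_s\Pr(s_k\le s)=b-1+\Lambda_\star/L .
$$
Hence $\nu\,\mathbb EK=\mathbb En_K\le M+b+\tau_1\le2M$. Given the run, round $k$ is selected with probability at most $\nu_k/M$. Therefore
$$
\mathbb E\|\nabla f(\hat w)\|^2\le\frac\nu M\,\mathbb E\sum_{k<K}\|\nabla f(w_k)\|^2\le\frac{2L\Delta\nu}{M}+\frac{2\sigma^2}{b}.
$$
By (2), the run takes at most $2(M+b+\tau_1)\le4M$ ticks. ∎

## Appendix C. Lower Bound for All Algorithms

### C.1 A function of two variables

Fix a smooth nonincreasing $\theta:\mathbb R\to[0,1]$ that equals $1$ exactly on $(-\infty,0]$ and $0$ exactly on $[1,\infty)$. Put $\chi(x)=\theta(|x|-1)$ and $q(x)=\int_0^x\chi$. Then $|q|\le2$, and $q(x)=x$ on $[-1,1]$. Define
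$$
\phi(x,y)=\theta(y-2)\bigl[q(x)+4-(1-\chi(x))q(y)\bigr]-4-\int_0^y(1-\chi(t))\,\theta(t-3)\,dt .
$$

**Lemma C.1.** *There are absolute constants $\ell,c_0>0$ such that:*

1. *$\phi(x,y)=x$ on $[-1,1]^2$, and $\phi\ge-8$ everywhere;*
2. *$\nabla\phi$ is bounded and $\ell$-Lipschitz, and $x\phi_x+y\phi_y$ is bounded below;*
3. *$|\phi_y|\ge c_0$ wherever $\phi_x\in[1/4,3/4]$.*

*Proof.* The bracket is nonnegative and the integral is at most $4$. Together with direct substitution on $[-1,1]^2$, this gives part 1. Next,
$$
-\phi_y=-\theta'(y-2)\,[\cdots]+\theta(y-2)(1-\chi(x))\chi(y)+(1-\chi(y))\theta(y-3)
$$
is a sum of three nonnegative terms.

The gradient is unchanged when $(x,y)$ is projected onto $[-2,2]\times[-2,4]$. It is therefore Lipschitz and has compact range. Moreover, $\phi_x=0$ for $|x|\ge2$, $\phi_y=0$ for $y\ge4$, and $y\phi_y\ge0$ for $y\le0$. This gives part 2.

If $y\ge3$, then $\phi_x=0$. If $y<3$ and $\phi_y=0$, the third term forces $|y|\le1$. The second then forces $|x|\le1$, so $\phi_x=1$. Thus $\phi_y\ne0$ wherever $\phi_x\in[1/4,3/4]$, and compactness of the range gives part 3. ∎

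### C.2 Haar atoms

All intervals in this subsection and the next are intervals of integers. For $j\ge1$ and $u\in\mathbb Z$, let
$$
\psi_{j,u}=2^{-j}\bigl(\mathbf 1_{(u-2^{j-1},\,u]}-\mathbf 1_{(u-2^j,\,u-2^{j-1}]}\bigr).
$$
For $Y:\mathbb Z\to\mathbb R$, let $V_j(u)$ be the variance of $Y$ under the uniform distribution on $(u-2^j,u]$.

**Lemma C.2.** *For every $j\ge1$,*
$$
\sum_{j'=1}^j\sum_{u\in\mathbb Z}\langle\psi_{j',u},Y\rangle^2=\sum_{u\in\mathbb Z}V_j(u).
$$
*Moreover, $\|\sum x_{j,u}\psi_{j,u}\|_2^2\le\sum x_{j,u}^2$ for every finitely supported $x$.*

*Proof.* Splitting a window into halves gives
$$
V_j(u)=\tfrac12V_{j-1}(u)+\tfrac12V_{j-1}(u-2^{j-1})+\langle\psi_{j,u},Y\rangle^2,\qquad V_0=0 .
$$
Sum over $u$ and telescope to obtain the identity. A variance is at most the second moment, so $\sum_uV_j(u)\le\|Y\|_2^2$. The map $Y\mapsto(\langle\psi_{j,u},Y\rangle)_{j,u}$ thus has norm at most one, and so does its adjoint. ∎

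### C.3 The hard function

**Lemma C.3 (Multiscale chain).** *Let $T\ge\max_s\tau_s$. There is a smooth function $f$ with $f(0)=0$ and $f\ge-\Delta$ that satisfies Assumption 3.1(ii) with constants $L_s/2$. Its gradient is bounded, and $\langle\nabla f(w),w\rangle$ is bounded below.*

*Each coordinate has a position in $\{1,\dots,4T\}$, and there is $\iota>0$ with the following property. Let $t\in\{0,\dots,T\}$, and suppose that all coordinates of $w$ at positions greater than $2t$ have absolute value at most $\iota$. Then:*

- *(a) $\nabla_sf(w)$ vanishes at all positions greater than $2(t+\tau_s)$, for every $s$;*
- *(b) $\|\nabla f(w)\|^2\ge c\,\Delta\Lambda_\star/T$.*

*Proof.* **Construction.** Let $N=4T$, and define $J$ by $2^{J-1}\le\max_s\tau_s<2^J$. For $1\le j\le J$, put
$$
\lambda_j=\max\{L_s:\tau_s\ge2^{j-1}\},
$$
and let stage $s(j)$ attain this maximum. Set $\lambda_0=\lambda_1$, $s(0)=s(1)$ and $\lambda_{J+1}=0$. The sequence $\lambda_j$ is nonincreasing. Grouping the terms $t\in[2^{j-1},2^j)$ in (3) gives
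$$
\Lambda_\star\le\sum_{j=1}^J2^{j-1}\lambda_j. \tag{5}
$$

Introduce variables $x_{j,u}$ for $0\le j\le J$ and $1\le u\le N$. The variable $x_{j,u}$ has position $u$ and belongs to stage $s(j)$. Define
$$
X=\sum_{j=1}^J\sum_{u=1}^Nx_{j,u}\psi_{j,u},\qquad F(x)=\sum_{i=1}^N\phi\bigl(X(i),x_{0,i}\bigr).
$$
By Lemmas C.1 and C.2, $F(0)=0$, $F\ge-8N$, and $\nabla F$ is bounded and $\ell$-Lipschitz. Since $X$ is linear in $x$, Lemma C.1(2) also bounds $\langle\nabla F(x),x\rangle$ from below.

Let $Y(i)=\phi_x(X(i),x_{0,i})$ for $1\le i\le N$. Extend $Y$ by $0$ for $i\le0$ and by $1$ for $i>N$. Then
$$
\frac{\partial F}{\partial x_{j,u}}=\langle\psi_{j,u},Y\rangle\quad(j\ge1),\qquad
\frac{\partial F}{\partial x_{0,u}}=\phi_y\bigl(X(u),x_{0,u}\bigr).
$$

**The front moves at bounded speed.** Suppose that $|x_{j,u}|\le1/J$ whenever $u>2t$, and let $2t<i\le N$. Only atoms with $u\ge i$ are nonzero at $i$, and $\sum_{u\in\mathbb Z}|\psi_{j,u}(i)|=1$ for each $j$. Hence $|X(i)|\le1$ and $|x_{0,i}|\le1$. Lemma C.1(1) gives $Y(i)=1$ and $\partial F/\partial x_{0,i}=0$.

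Thus $Y=1$ on all sites beyond $2t$. Every atom has sum zero, so $\langle\psi_{j,u},Y\rangle=0$ for $u\ge2t+2^j$. Since $2^j\le2\tau_{s(j)}$, this proves (a) for $F$.

**The front creates gradient at every scale.** Let $E_j=\sum_{u=1}^N(\partial F/\partial x_{j,u})^2$. We claim that, for an absolute constant $c_1>0$,
$$
E_0+E_1+\dots+E_j\ge c_12^j\qquad(1\le j\le J). \tag{6}
$$
Put $n=2^j$. Call a site *low* if $Y\le1/4$ there, *high* if $Y\ge3/4$, and *intermediate* otherwise. If at least $n/4$ sites are intermediate, Lemma C.1(3) gives $E_0\ge c_0^2n/4$.

Otherwise, count the high sites in the window $(u-n,u]$. This count is $0$ for $u\le0$, equals $n$ for large $u$, and changes by at most one when $u$ increases by one. It therefore takes every integer value in $[n/4,n/2]$, and there are at least $n/4$ such values. Each corresponding window contains at least $n/4$ high sites and at least $n/4$ low sites. Summing over pairs of sites in such a window,
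$$
V_j(u)=\frac1{n^2}\sum_{i<i'}\bigl(Y(i)-Y(i')\bigr)^2\ge\frac1{64}.
$$
Because $2t+2^J\le N$, all nonzero Haar coefficients of $Y$ up to level $J$ have $1\le u\le N$. Lemma C.2 now gives $E_1+\dots+E_j\ge n/256$. This proves (6).

Summation by parts, followed by (6) and (5), yields
$$
\sum_{j=0}^J\lambda_jE_j=\sum_{j=1}^J(\lambda_j-\lambda_{j+1})(E_0+\dots+E_j)
\ge c_1\sum_{j=1}^J(\lambda_j-\lambda_{j+1})2^j\ge c_1\Lambda_\star .
$$

**Scaling.** Set $A=\Delta/(8N)$ and $f(w)=AF(x)$, where $x_{j,u}=\sqrt{\lambda_j/(2\ell A)}\,w_{j,u}$. Then $f\ge-\Delta$. Since $\lambda_j=L_{s(j)}$, the quadratic form of the Hessian of $f$ is bounded in absolute value by $\frac12\|\cdot\|_{\mathbf L}^2$.

Choose $\iota$ so that $|w_{j,u}|\le\iota$ implies $|x_{j,u}|\le1/J$. Property (a) is preserved, and
$$
\|\nabla f(w)\|^2=\frac A{2\ell}\sum_{j=0}^J\lambda_jE_j\ge\frac{c_1}{64\ell}\cdot\frac{\Delta\Lambda_\star}{T}.\qquad∎
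$$

### C.4 Proof of Theorem 4.2

Let $f$ be the function of Lemma C.3, with $n$ coordinates in total. Give each stage dimension $d$. Let $U$ be block diagonal, with independent blocks $U_s$. The block $U_s$ is a uniformly random matrix with orthonormal columns, one for each coordinate of $f$ on stage $s$. Columns inherit the positions of their coordinates. Put $g(w)=f(U^\top w)$ and
$$
\hat f(w)=\theta\bigl(\|w\|/D-2\bigr)\,g(w)+\frac{L_{\min}}8\bigl(\|w\|-D\bigr)_+^2 .
$$
We first choose $D$ large, and then $d$. Neither choice depends on the algorithm.

**Step 1: localization.** Choose $B$, independent of $U$ and $d$, such that $\|\nabla g\|\le B$ and $\langle\nabla g(w),w\rangle\ge-B$. Clearly $\hat f(0)=0$ and $\hat f\ge-\Delta$.

On the support of the cutoff, $|g|\le3BD$, so the derivatives of the cutoff add $O(B/D)$ to the Hessian. The gradient of the penalty is $L_{\min}/4$-Lipschitz. Hence $\hat f$ satisfies Assumption 3.1(ii) for large $D$.

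If $\|w\|\ge2D$, then $\|\nabla\hat f(w)\|\ge L_{\min}D/4-O(B)$. If $\|w\|\le2D$, then $\nabla\hat f(w)=\nabla g(w)+\mu w$, where $\mu\ge0$ and $\mu=0$ unless $\|w\|>D$. In that case
$$
\|\nabla\hat f(w)\|^2\ge\|\nabla g(w)\|^2-2\mu B+\mu^2D^2\ge\|\nabla g(w)\|^2-B^2/D^2 .
$$
For large $D$, the required gradient bound therefore holds at $z_t$ whenever $\|z_t\|\ge2D$ or $U^\top z_t$ satisfies the hypothesis of Lemma C.3 at time $t$.

**Step 2: a modified run.** Block $s$ of $\nabla\hat f(z_t)$ is the sum of a scalar multiple of $U_s\nabla_sf(U^\top z_t)$ and terms determined by $z_t$ and $U^\top z_t$. Modify this answer by deleting the contributions of columns at positions greater than $2(t+\tau_s)$. Keep the function values unchanged.

In the modified run, $z_t$ is determined by the following information, which we call $\mathcal G_t$: the algorithm's randomness, the columns at positions at most $2t$, and the vectors $U^\top z_{t'}$ for $t'<t$.

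Let $\mathcal E$ be the event that, in this run,
$$
|\langle\mathbf u,z_t\rangle|\le\frac{\iota\|z_t\|}{3D}
$$
for every $t\le T$ and every column $\mathbf u$ at a position greater than $2t$. On $\mathcal E$, the deletion changes no answer. This follows from Lemma C.3(a) when $\|z_t\|\le3D$, and from the vanishing of the cutoff otherwise. The true and modified runs then coincide, and Step 1 gives the gradient bound at every tick. It remains to show that $\Pr(\mathcal E)\ge1/2$.

**Step 3: hidden columns stay hidden.** Fix a stage $s$. Let $W_t$ be the span of its columns at positions at most $2t$ and of $z_0^{(s)},\dots,z_{t-1}^{(s)}$. Let $e_t$ be the normalized component of $z_t^{(s)}$ orthogonal to $W_t$, or zero if that component vanishes. The nonzero $e_t$ are orthonormal.

Applying to $U_s$ an orthogonal map that fixes $W_t$ pointwise leaves the information in $\mathcal G_t$ unchanged. The conditional law of $U_s$ given $\mathcal G_t$ is therefore invariant under these maps. Since $e_t$ is determined by $\mathcal G_t$, every column $\mathbf u$ of $U_s$ satisfies
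$$
\mathbb E\langle\mathbf u,e_t\rangle^2\le\frac1{d-n-T}.
$$
By Markov's inequality, with probability at least $1/2$ all these inner products, over all stages and all $t\le T$, have absolute value at most
$$
\eta=\sqrt{\frac{2n(T+1)}{d-n-T}} .
$$

By induction, $z_t^{(s)}$ equals $\sum_{i\le t}\alpha_ie_i$, summed over the nonzero $e_i$, plus a combination of columns at positions at most $2t$. The Gram matrix of these vectors is entrywise within $\eta$ of the identity. For large $d$ this implies $\sum_i\alpha_i^2\le2\|z_t\|^2$. Every other column thus satisfies
$$
|\langle\mathbf u,z_t\rangle|\le\eta\sqrt{2(T+1)}\,\|z_t\| .
$$
For large enough $d$, this implies $\mathcal E$. ∎

## Appendix D. Time Complexity of PD and Steady Methods

### D.1 Proof of Theorem 5.1

Write $G(z_m;\xi_m)=g_m+\zeta_m$ with $g_m=\nabla f(z_m)$. Put
$$
\tilde w_m=-\gamma\sum_{k<m}(g_k+\zeta_k),\qquad Q=\sum_{m<M}\mathbb E\|g_m\|^2 .
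$$
The $\zeta_k$ are martingale differences. By (4), with sums restricted to $k\ge0$,
$$
\mathbb E\|z_m^{(s)}-\tilde w_m^{(s)}\|^2\le2\gamma^2\sum_{m-\tau_s<k<m}\Bigl(\tau_s\,\mathbb E\|g_k^{(s)}\|^2+\mathbb E\|\zeta_k^{(s)}\|^2\Bigr).
$$
Multiply by $LL_s$ and sum over $s$ and $m$. For a given $s$, each $k$ occurs fewer than $\tau_s$ times. Since $LL_s\tau_s^2\le\Lambda_{\rm PD}^2$ and $L_s\tau_s\le\Lambda_{\rm PD}$, inequality (1) gives
$$
\sum_{m<M}\mathbb E\|\nabla f(\tilde w_m)-g_m\|^2
\le2\gamma^2\Lambda_{\rm PD}^2Q+2\gamma^2L\Lambda_{\rm PD}M\sigma^2
\le\frac Q8+\frac{\gamma LM\sigma^2}2 .
$$
Next, (1) and $\langle x,y\rangle\ge\frac12\|y\|^2-\frac12\|x-y\|^2$ give
$$
\mathbb Ef(\tilde w_{m+1})\le\mathbb Ef(\tilde w_m)-\frac\gamma2\mathbb E\|g_m\|^2+\frac\gamma2\mathbb E\|\nabla f(\tilde w_m)-g_m\|^2+\frac{L\gamma^2}2\bigl(\mathbb E\|g_m\|^2+\sigma^2\bigr).
$$
We have $\gamma L\le1/4$ because $L\le\Lambda_{\rm PD}$. Summing over $m$ yields $\frac5{16}\gamma Q\le\Delta+\frac34L\gamma^2M\sigma^2$, which implies the claim. ∎

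### D.2 Proof of Theorem 5.3

We first record a consequence of Lemma C.3. Apply the lemma to a single stage $i$, with latency $\tau$, horizon $T\ge\tau$ and gap $\Delta'$, and call the resulting function a *chain*.

Consider a sequence of points in which a coordinate can be nonzero at index $t$ only if its partial derivative was nonzero at some index at most $t-\tau$. By induction and property (a), point $t$ is supported on positions at most $2t$. By (b), all points up to index $T$ have squared gradient norm at least
$$
c_2\,\Delta'L_i\tau/T, \tag{7}
$$
where $c_2$ is an absolute constant.

Choose stages $r$ and $s$ with $L_r=L$ and $\Lambda_{\rm PD}=\tau_s\sqrt{L_rL_s}$. Let $a$ and $v$ be the window and speed of stage $r$. Let $c$ be the constant in the theorem, to be taken sufficiently small, and set $M=\lfloor c\Lambda_{\rm PD}\Delta/\varepsilon\rfloor$. The condition on $\varepsilon$ gives $M\ge m_0+\tau_1$ and $\varepsilon\le cL_{\min}\Delta$.

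**Case 1: $r=s$.** Use a chain on stage $r$ with latency $\tau_r$, horizon $M$ and gap $\Delta$. Here $\Lambda_{\rm PD}=L_r\tau_r$, so (7) is at least $\varepsilon$ for $c\le c_2$.

**Case 2: $a\ge\tau_s/2$.** Up to slot $M$, stage $r$ changes its weights at most $T=1+\lceil2M/\tau_s\rceil$ times, and $T\le4cL_r\Delta/\varepsilon$. Use a chain on stage $r$ with latency $1$, horizon $T$ and gap $\Delta$. Applied to the successive weight versions, (7) is at least $\varepsilon$ for $c\le c_2/4$.

**Case 3: $r\ne s$ and $a<\tau_s/2$.** Give stage $r$ a single coordinate $y$. With $\chi$ as in Section C.1, define
$$
\Phi(x,y)=\sum_{k=1}^K\chi\bigl(2(y-k)\bigr)\sin x_k .
$$
Term $k$ and all its derivatives vanish unless $|y-k|<1$. At most two terms contribute at any point. Hence $|\Phi|\le2$, and $\Phi$ is $\ell_1$-smooth for an absolute constant $\ell_1$ independent of $K$. Set
$$
\rho=2\ell_1\sqrt{\frac{\varepsilon}{L_rL_s}},\qquad v_*=\frac{4\rho}{\tau_s}=\frac{8\ell_1\sqrt\varepsilon}{\Lambda_{\rm PD}} .
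$$

*Choice of slope.* If $v(\sqrt\varepsilon)\le v_*$, call the method *slow* and put $\beta=\sqrt\varepsilon$. Otherwise call it *fast*. In the fast case, the intermediate value theorem gives $\beta\in(0,\sqrt\varepsilon)$ with $\beta v(\beta)=\sqrt\varepsilon\,v_*$, and hence $v(\beta)\ge v_*$. In both cases $\beta v(\beta)\le\sqrt\varepsilon\,v_*$. Let $(p_m)$ be the response of stage $r$ to the constant gradient $-\beta$.

Let $f_1(y)=-\beta y$ for $y\le p_M$. Continue it with second derivative $L_r/2$ until its slope reaches zero, and keep it constant afterwards. Its gap is
$$
\beta p_M+\frac{\beta^2}{L_r}\le4M\sqrt\varepsilon\,v_*+\frac{\varepsilon}{L_r}\le(32\ell_1+1)\,c\Delta .
$$
For a slow method, take $f=f_1$. Its squared gradient equals $\varepsilon$ at every slot $m\le M$, as required.

*The fast case.* Give stage $s$ the coordinates $x_1,\dots,x_K$, where $K=\lceil p_M/\rho\rceil$. Define
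$$
f_2(x,y)=\frac{2\ell_1\varepsilon}{L_s}\,\Phi\!\left(\frac{L_s\,x}{2\ell_1\sqrt\varepsilon},\ \frac{y-p_{m_0}}{\rho}\right).
$$
The quadratic form of its Hessian is bounded in absolute value by $\frac12\|\cdot\|_{\mathbf L}^2$, and its gap is at most $4\ell_1c\Delta$.

On further coordinates of stage $s$, place a chain $f_3$ with latency $1$, horizon $m_0+\tau_s$ and gap $\Delta/2$. The functions $f_1$ and $f_3$ use disjoint coordinates, so their sum satisfies Assumption 3.1(ii) with halved constants. Thus $f=f_1+f_2+f_3$ satisfies Assumption 3.1 for small $c$. By (7), $f_3$ alone gives $\|\nabla f(z_m)\|^2\ge\varepsilon$ for $m\le m_0+\tau_s$, provided that $c\le c_2/2$.

For the remaining slots, steadiness and $a<\tau_s/2$ give
$$
p_{m+\tau_s}-p_m\ge\lfloor\tau_s/a\rfloor\,a\,v(\beta)\ge\frac{\tau_sv_*}2=2\rho\qquad(m\ge m_0). \tag{8}
$$
Call $k$ *active* at slot $m$ if $|(p_m-p_{m_0})/\rho-k|<1$. We claim that, at every slot $m\le M$, the coordinate $y$ equals $p_m$ and $x_k=0$ for every active $k$.

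Suppose that the claim holds at all earlier slots. There, $\sin x_k=0$ for every active $k$, so $\partial_yf_2=0$. Stage $r$ has thus received only the gradient $-\beta$, and $y=p_m$ at slot $m$.

If $x_k\ne0$ at slot $m$, then $k$ was active at some slot $m'\le m-\tau_s$, by Definition 5.2(i). Since $k\ge1$, this implies $p_{m'}>p_{m_0}$, and hence $m'>m_0$. By (8), $p_m\ge p_{m'}+2\rho$, so $k$ is not active at slot $m$. This proves the claim.

Finally, let $m_0+\tau_s\le m\le M$. By (8), $(p_m-p_{m_0})/\rho$ lies in $[2,K]$, so it is within $1/2$ of some $k\in\{1,\dots,K\}$. For this $k$, the cutoff equals $1$ and $x_k=0$. Therefore $\partial f/\partial x_k=\sqrt\varepsilon$ at $z_m$, and $\|\nabla f(z_m)\|^2\ge\varepsilon$. ∎
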